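# Sharp Collapse Frequencies for Deep Gaussian Processes on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing Gaussian processes along a directed acyclic graph (DAG) can erase the difference between two inputs. Perlino, Hamelijnck, Johansen and Damoulas showed that, if every depth contains $s$ separating nodes, then the fraction of depths at which all contrasts are below $\varepsilon$ is $O(\varepsilon^s)$. We weaken this hypothesis and strengthen the conclusion. For general DAGs and kernels, we bound the fraction by $\varepsilon^{\kappa+\beta-o(1)}$. Here $\kappa$ is a minimum vertex cut, and $\beta$ is the value of a convex programme attached to subgraphs that need to read the input only once. For periodic layered DAGs with radial kernels, we prove a matching lower bound, so the exponent $\kappa+\beta$ is exact. For these DAGs we also obtain a necessary and sufficient condition for prior collapse, including the critical case.

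## 1 Introduction

Deep Gaussian processes (DGPs) [5] build priors over functions by composition. Such a prior is useful only if distinct inputs remain distinguishable after many compositions. In chains this can fail, a phenomenon known as *prior collapse* [6, 7, 16], and the classical remedy is to connect every layer to the input [7, 13]. For squared-exponential chains without these connections, Kozdoba and Mannor [10] recently located the critical length-scale and described the behaviour on either side of it.

Perlino et al. [15] extended the question to DGPs on DAGs (DAG-DGPs). Their main theorem assumes that every depth contains $s$ *separating* nodes, at which the two-input contrast has conditional variance bounded below whatever happens upstream. It concludes that the fraction of depths with no contrast above $\varepsilon$ is at most of order $\varepsilon^s$. The bound takes no account of the other nodes, and the authors leave open what can be proved under conditions weaker than separation. Their results on indegree and on disjoint routes suggest that the rest of the graph should matter.

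Neighbouring fields indicate part of the answer. For population models with one primitive block, the sign of a Lyapunov exponent decides persistence [2, 8]. A root of a moment Lyapunov function gives the power law for random linear recursions [9] and for the two-point motion of a stochastic flow [1]. A DAG-DGP, however, combines many blocks, some of which read the input and some of which feed others. A collapsed depth requires all of them to be small at once, and their costs interact. Our contributions are as follows.

- **A general non-collapse theorem.** We replace the exponent $s$ by $\kappa+\beta$, with no assumption of periodicity, layering or radiality (Theorem 1). The bound can be non-trivial when no separating node occurs after the first depth.
- **The exact collapse frequency.** For periodic layered DAGs with radial kernels, the frequency exists and equals $\varepsilon^{\kappa+\beta+o(1)}$ (Theorem 2).
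- **A characterisation of prior collapse.** In the same class, the prior collapses exactly when separating nodes do not recur and a Lyapunov exponent is strictly negative.
- **Explicit topological criteria.** We compute the exponent in examples, and give an indegree condition for non-collapse that holds at arbitrary width (Proposition 3).

## 2 DAG-DGPs: from Separating Nodes to Cuts and Channels

**Setup.** We use the model of [15], on a countable DAG in which each node has finitely many ancestors. Fix two input cases $a\ne b$. Roots carry deterministic values. A non-root node $w$ carries
$$F_w^{(i)}=f_w\big((F_p^{(i)})_{p\in\mathrm{Pa}(w)}\big)\in\mathbb R^{d_w},\qquad i\in\{a,b\},$$
where the $f_w\sim\mathrm{GP}(0,K_w)$ are independent. Put $\Delta_w=F_w^{(a)}-F_w^{(b)}$ and $X_w=\|\Delta_w\|_2^2$. Let $\Gamma_w$ be the covariance of $\Delta_w$ given the parent values. For a set $B$ of nodes, write $d(B)=\sum_{w\in B}d_w$.

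Depth is measured by a *progressive antichain sequence* $(\mathcal A_\ell)_{\ell\ge0}$ of non-empty finite sets of non-root nodes. This means that no directed path joins two distinct nodes of $\mathcal A_\ell$, and that each node of $\mathcal A_\ell$ is a strict ancestor of a node of $\mathcal A_{\ell+1}$. The sets are then disjoint, and edges between them increase the depth. Define
$$M_\ell=\max_{w\in\mathcal A_\ell}\|\Delta_w\|_2,\qquad q_m(\varepsilon)=\frac1m\sum_{\ell=0}^{m-1}\mathbf 1\{M_\ell\le\varepsilon\}.$$
We call $q_m$ the *collapse frequency*. The prior *collapses* if $M_\ell\to0$ almost surely.

**Separating nodes.** Fix $v_\star>0$. A node is separating, or an *anchor*, if $\Gamma_w\succeq v_\star I$ almost surely. Theorem 1 of [15] states that, if every $\mathcal A_\ell$ contains $s$ anchors, then
$$\limsup_{m\to\infty}q_m(\varepsilon)\le\mathbb P(\chi_1^2\le\varepsilon^2/v_\star)^s\qquad\text{a.s.}\tag{1}$$

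**Gains.** Fix $A\ge1$ and an integer $h\ge1$. Attach to the edges between non-root nodes deterministic *gains* $g_{pw}\in\{0\}\cup[1/A,A]$ such that
$$\Gamma_w\succeq\min\Big\{v_\star,\ \sum_pg_{pw}X_p\Big\}\,I\qquad\text{a.s.}\tag{2}$$
All other pairs have gain zero. Zero gains always satisfy (2), so this does not restrict the kernels. Unlike separation, (2) allows $\Gamma_w$ to vanish with the parent contrasts. A *route* is a directed path in $\bigcup_\ell\mathcal A_\ell$, possibly of length zero, whose edges have positive gain.

**Channels.** A *system of channels* is a finite, possibly empty, partially ordered family $(\mathscr C,\preceq)$ of disjoint subsets of $\bigcup_\ell\mathcal A_\ell$. Writing $C_\ell=C\cap\mathcal A_\ell$, we require the following for all $C\in\mathscr C$ and $\ell\ge0$.

1. We have $1\le d(C_\ell)\le A$, and the nodes of $C_0$ are anchors.
2. Each node of $C_\ell$ is joined to each node of $C_{\ell+h}$ by a route of $h$ edges inside $C$.
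3. If $C\preceq C'$, each node of $C_\ell$ is joined to each node of $C'_{\ell+h}$ by a route.

Thus $C\preceq C'$ says that $C$ feeds $C'$. Given independent variables $\xi_w\sim\chi^2_{d_w}$, define the path sums and the moment Lyapunov function of a channel by
$$Z^C_{j,\ell}=\sum_{w_j\in C_j,\dots,w_\ell\in C_\ell}\ \prod_{i=j+1}^{\ell}g_{w_{i-1}w_i}\,\xi_{w_i},\qquad \Lambda_C(\theta)=\limsup_{n\to\infty}\frac1n\sup_{j\ge0}\log\mathbb E\big[(Z^C_{j,j+n})^{-\theta/2}\big].$$
The function $\Lambda_C$ is convex on $[0,\infty)$, may take the value $+\infty$, and vanishes at $0$. Call $\mathscr D\subseteq\mathscr C$ *ancestral* if $C\preceq C'\in\mathscr D$ implies $C\in\mathscr D$. The *value* of the system is
$$\beta=\sup\Big\{\sum_{C}\theta_C:\ \theta\in[0,\infty)^{\mathscr C},\ \ \sum_{C\in\mathscr D}\Lambda_C(\theta_C)\le0\ \text{ for every ancestral }\mathscr D\Big\}.\tag{3}$$

**Cuts.** Consider the routes that start at an anchor of depth at least $\ell-h$, end in $\mathcal A_\ell$, and avoid all channels. Let $\kappa_\ell$ be the least value of $d(B)$ over sets $B$ that meet all these routes.

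## 3 On the Frequency of Prior Collapse in DAG-DGPs

### 3.1 Cuts and channels prevent prior collapse

**Theorem 1 (Cuts and channels prevent prior collapse).** *Under the DAG-DGP prior, take a system of channels of value $\beta$, and an integer $\kappa\ge0$ with $\kappa_\ell\ge\kappa$ for all large $\ell$. For every $0<\alpha<\kappa+\beta$ there is a deterministic $c_\alpha<\infty$ such that, for every $\varepsilon>0$,*
$$\liminf_{m\to\infty}\frac1m\sum_{\ell=0}^{m-1}\mathbf 1\{M_\ell>\varepsilon\}\ \ge\ 1-c_\alpha\varepsilon^\alpha\qquad\text{a.s.}\tag{4}$$
*Moreover, if every $\mathcal A_\ell$ contains $s$ anchors of dimension at least $d$, the left side is almost surely at least $1-\mathbb P(\chi^2_d\le\varepsilon^2/v_\star)^s$, and this value is attained by some DAG-DGP.*

The last statement is elementary, and for $d=1$ it is (1). The main improvement is (4). Under the hypothesis of (1), the empty system already gives $\kappa\ge s$, and Section 3.3 shows that $\kappa$ can be arbitrarily large when $s=1$.

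The two terms price two ways of losing a contrast. Anchored nodes are silenced by making the Gaussian innovations small on a cut, which has probability of order $\varepsilon^\kappa$. A channel can instead decay over order $\log(1/\varepsilon)$ depths. It cannot begin this decay before the channels that feed it, and the ancestral constraints in (3) are dual to that ordering. The proof is in Appendix B.

### 3.2 The exponent is exact on periodic DAGs

A converse needs upper bounds on the kernels. We use a blockwise version of the Laplace–radial kernels of [15].

**Assumption 1 (Periodic layered radial DAG).**

(a) The $\mathcal A_\ell$ partition the non-root nodes, and the non-root parents of a node of $\mathcal A_\ell$ lie in $\mathcal A_{\ell-1}$. The nodes of $\mathcal A_0$ have only root parents and satisfy $\Gamma_w\ne0$.

(b) Each kernel has the form
$$K_w(u,u')=I_{d_w}\int\exp\Big(-\sum_{p\in\mathrm{Pa}(w)}s_p\|u_p-u_p'\|_2^2\Big)\,\nu_w(ds).$$
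Here $\nu_w$ is a finite measure on $[0,\infty)^{\mathrm{Pa}(w)}$ with a finite moment of order $1+\iota$ for some $\iota\in(0,1]$. For each non-root parent $p$, the *slope* $g_{pw}=2\int s_p\,\nu_w(ds)$ is positive.

(c) For some $P\ge1$ there are bijections $\mathcal A_\ell\to\mathcal A_{\ell+P}$, $\ell\ge0$, that preserve dimensions and edges between non-root nodes. For $\ell\ge1$ they also preserve root parents and kernels.

Part (b) covers additive, product and ANOVA fusion of squared-exponential kernels, rational-quadratic kernels, and Matérn kernels of smoothness greater than one. It gives $\Gamma_w=\phi_w(x)I$, where $x$ is the vector of squared contrasts of the non-root parents.

Extend the pattern of the depths $\ell\ge1$ periodically to $\ell\in\mathbb Z$. Its nodes with $\phi_w(0)>0$ are the *recurring anchors*. Let $\kappa$ be the least value of $d(B)$, over all $\ell$ and all sets $B$ that meet every directed path from a recurring anchor to $\mathcal A_\ell$ in this extension.

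Every square Boolean matrix has an idempotent power. We can therefore replace $P$ by a multiple for which the relation "$u\in\mathcal A_0$ reaches the copy of $v\in\mathcal A_0$ in $\mathcal A_{kP}$" is the same for all $k\ge1$. Identifying nodes modulo $P$ gives a finite directed graph $G$. Let $\mathscr C$ consist of the strongly connected components of $G$ that contain a cycle and are not reachable from a recurring anchor, ordered by reachability.

These components lift to a system of channels (Appendix C.1). Define $\beta$ by (3), with the slopes as gains, and set
$$\gamma_C=\lim_{n\to\infty}\frac1n\,\mathbb E\log Z^C_{0,n},\qquad\gamma=\max_{C\in\mathscr C}\gamma_C,\qquad\max\emptyset=-\infty.$$

**Theorem 2 (Exact collapse frequency).** *Under Assumption 1, for each $\varepsilon>0$ the frequency $q_m(\varepsilon)$ converges almost surely to a deterministic $q(\varepsilon)$, and*
$$\lim_{\varepsilon\downarrow0}\frac{\log q(\varepsilon)}{\log\varepsilon}=\kappa+\beta.\tag{5}$$
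*Exactly one of the following cases occurs.*

1. *There is a recurring anchor, or $\gamma>0$. Then $\kappa+\beta>0$ and $\mathbb P(M_\ell\to0)=0$.*
2. *There is no recurring anchor and $\gamma=0$. Then $q\equiv1$, but $\mathbb P(M_\ell\to0)=0$.*
3. *There is no recurring anchor and $\gamma<0$. Then $M_\ell\to0$ almost surely.*

Hence the exponent of Theorem 1 cannot be raised for any architecture in this class, and the prior collapses only in the third case. At criticality, contrasts return infinitely often, but at a vanishing fraction of depths. The proof is in Appendices C and D.

### 3.3 How the topology sets the exponent

For the examples, take nodes of dimension $d$ and product squared-exponential kernels with variance $\tau^2$ and length-scale $\lambda$. The slopes are $\tau^2/\lambda^2$. Write $m_d=\exp(\mathbb E\log\chi^2_d)$, which lies in $(d-1,d)$.

**One anchor per depth can give the full exponent.** Let $\mathcal A_\ell=\{\ell\}\times\mathbb Z_W$, and give $(\ell,i)$ the parents $(\ell-1,i)$ and $(\ell-1,i-1)$. For $\ell\ge1$, connect only $(\ell,0)$ to the input. The diagonal routes from $(\ell-i,0)$ to $(\ell,i)$, $0\le i<W$, are disjoint, so $\kappa=Wd$. Thus $q(\varepsilon)=\varepsilon^{Wd+o(1)}$, as if every node read the input. The bound (1) gives only $O(\varepsilon)$.

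**Chains without input connections.** Here $\kappa=0$, $\gamma=\log(m_d\tau^2/\lambda^2)$, and for $\theta<d$,
$$\Lambda(\theta)=\log\frac{\Gamma((d-\theta)/2)}{\Gamma(d/2)}-\frac\theta2\log\frac{2\tau^2}{\lambda^2}.$$
If $\gamma>0$, then $\beta$ is the positive root of $\Lambda$. For instance, $d\ge3$ and $\lambda^2=(d-2)\tau^2$ give $q(\varepsilon)=\varepsilon^{2+o(1)}$.

**A collapsing branch can protect its source.** Let one such chain feed a second at every depth, with $\gamma_1>0>\gamma_2$. Let $\beta_1$ be the positive root of $\Lambda_1$. The constraints in (3) are $\Lambda_1(\theta_1)\le0$ and $\Lambda_1(\theta_1)+\Lambda_2(\theta_2)\le0$. Since $\Lambda_2'(0)=|\gamma_2|/2$, comparing tangents at $(\beta_1,0)$ shows that $\beta>\beta_1$ exactly when $|\gamma_2|<2\Lambda_1'(\beta_1)$. So $\beta$ is not determined by the exponents that the channels have in isolation.

Channels have bounded width and must mix. The next criterion needs neither property, and applies in the general setting of Section 2.

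**Proposition 3 (Indegree can replace separation).** *Let $\mathcal S\subseteq\bigcup_\ell\mathcal A_\ell$ meet every $\mathcal A_\ell$ and consist of nodes of dimension at least $d$. Let $g>0$. Suppose that each $w\in\mathcal S\cap\mathcal A_\ell$ is an anchor or satisfies $\sum_{p\in\mathcal S\cap\mathcal A_{\ell-1}}g_{pw}\ge g$, where $\mathcal A_{-1}=\emptyset$. Then (4) holds for every $\alpha>0$ with $\mathbb E[(g\chi_d^2)^{-\alpha/2}]<1$. Such $\alpha$ exist if $gm_d>1$.*

Consider any layered DAG of indegree $k$ with the kernels above and a separating first layer. Any gain below the slope satisfies (2) for small $v_\star$ (Appendix C.1), so the prior does not collapse when $\lambda^2<m_dk\tau^2$. This complements the contraction of expected squared contrasts proved in [15] for $\lambda^2>dk\tau^2$.

## 4 Discussion

### 4.1 Relation to Earlier Results

**DGP priors.** The model, the notion of separation and the idea of carrying contrasts along disjoint routes come from [15]. For chains, the chi-squared recursion and the threshold $\gamma=0$ appear in [10]. Theorem 2 recovers that threshold, adds the critical case and the power law, and extends all three to periodic layered DAGs.

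**Random recursions.** For a single channel with $\gamma\ne0$, the qualitative dichotomy is of the kind proved in [2, 8]. The trichotomy and the root of $\Lambda$ have counterparts for stochastic flows in [1]. Our proof that $q\equiv1$ at criticality follows the stationarity argument of [14]. For triangular linear recursions, the smallest relevant block exponent governs the upper tail [12]. The lower tail studied here is instead governed by a cut and the coupled programme (3), which we have not found in earlier work.

### 4.2 Remaining Questions

Theorem 2 identifies $q(\varepsilon)$ only up to a factor $\varepsilon^{o(1)}$, and $\Lambda_C$ need not have a closed form. Our converse does not cover aperiodic DAGs or edges that skip depths, although Theorem 1 does. Finally, all results concern the prior and a fixed pair of inputs. Versions that are uniform over the input space, or that hold under the posterior with observations at every depth, would need further ideas.

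## References

[1] P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80, 1988.

[2] M. Benaïm and S. Schreiber. Persistence of structured populations in random environments. *Theor. Popul. Biol.* 76, 2009.

[3] P. Bougerol and N. Picard. Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20, 1992.

[4] R. Cerf and P. Petit. A short proof of Cramér's theorem in $\mathbb R$. *Amer. Math. Monthly* 118, 2011.

[5] A. Damianou and N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

[6] M. Dunlop, M. Girolami, A. Stuart and A. Teckentrup. How deep are deep Gaussian processes? *JMLR* 19, 2018.

[7] D. Duvenaud, O. Rippel, R. Adams and Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.

[8] D. Hardin, P. Takáč and G. Webb. Asymptotic properties of a continuous-space discrete-time population model in a random environment. *J. Math. Biol.* 26, 1988.

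[9] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

[10] M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

[11] D. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

[12] M. Matsui and W. Świątkowski. Tail indices for $AX+B$ recursion with triangular matrices. arXiv:1808.09678, 2018.

[13] R. Neal. *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto, 1995.

[14] D. H. Nguyen and E. Strickler. A method to deal with the critical case in stochastic population dynamics. arXiv:2001.00895, 2020.

[15] F. L. Perlino, O. Hamelijnck, A. M. Johansen and T. Damoulas. Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645, 2026.

[16] A. Tong and J. Choi. Characterizing deep Gaussian processes via nonlinear recurrence systems. *AAAI*, 2021.

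## Appendix A. Probabilistic preliminaries

This appendix reduces the contrasts to independent chi-squared variables and proves two lemmas used in both theorems. The symbol $A'$ denotes a finite deterministic constant that may change between occurrences. It never depends on a depth, the length of an interval of depths, or $\varepsilon$.

### A.1 A chi-squared representation

Generate the nodes in a topological order. Given the earlier states, $\Delta_w$ is centred Gaussian with covariance $\Gamma_w$. We may therefore set $\Delta_w=\Gamma_w^{1/2}z_w$, with independent standard Gaussian vectors $z_w$, and then draw $F_w^{(b)}$ from its conditional law using further independent randomness. This construction has the law of the prior.

The variables $\xi_w=\|z_w\|_2^2\sim\chi^2_{d_w}$ are independent. Put $Y_w=\min\{X_w,v_\star\xi_w\}$. By (2),
$$\xi_w\min\Big\{v_\star,\sum_pg_{pw}Y_p\Big\}\le Y_w\le v_\star\xi_w,\tag{6}$$
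and $Y_w=v_\star\xi_w$ at anchors. With $c=\min\{1,v_\star\}/A^2$, it follows that
$$Y_w\wedge1\ge c\,(\xi_w\wedge1)\ \text{ at anchors},\qquad Y_w\wedge1\ge c\,(\xi_w\wedge1)(Y_p\wedge1)\ \text{ if }g_{pw}>0.\tag{7}$$

### A.2 Negative moments of path sums

Fix a channel and omit it from the notation. For $j\le i\le\ell$ and $\theta\ge0$,
$$Z_{j,\ell}\le Z_{j,i}Z_{i,\ell},\qquad\mathbb E\big[Z_{j,j+n}^{-\theta/2}\big]\ge A^{-(2n+1)\theta/2}.\tag{8}$$
The two factors in the first inequality are independent. The second follows from Jensen's inequality and $\mathbb EZ_{j,j+n}\le A^{2n+1}$. In particular, $\Lambda>-\infty$.

Let $R_i=\sum_{w\in C_i}\xi_w\sim\chi^2_{d(C_i)}$. The sum of independent chi-squared variables is independent of their proportions $\xi_w/R_i$. Every path uses one node at each depth, so
$$Z_{j,\ell}=\widetilde Z_{j,\ell}\prod_{i=j+1}^\ell R_i,\qquad\text{with }\widetilde Z_{j,\ell}\text{ independent of }(R_i).\tag{9}$$

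**Lemma 4 (Strict gain from lowering the moment).** *Let $\theta>0$, $\Lambda(\theta)<\infty$ and $0<r<1$. There is $\zeta>0$ such that, for all $j,n\ge0$,*
$$\mathbb E\big[Z_{j,j+n}^{-r\theta/2}\big]\le A'e^{n(r\Lambda(\theta)-\zeta)}.$$
*In particular, $\Lambda(r\theta)<r\Lambda(\theta)$.*

*Proof.* By (9), finiteness of $\Lambda(\theta)$ forces $\theta<d(C_i)\le A$ for all $i\ge1$. Only finitely many dimensions occur. The strict Jensen inequality therefore gives $\zeta>0$ with $\mathbb ER_i^{-r\theta/2}\le e^{-2\zeta}(\mathbb ER_i^{-\theta/2})^r$ for all $i\ge1$. Applying Jensen's inequality also to $\widetilde Z$ gives
$$\mathbb EZ_{j,j+n}^{-r\theta/2}\le e^{-2\zeta n}\big(\mathbb EZ_{j,j+n}^{-\theta/2}\big)^r.$$
By the definition of $\Lambda$, this proves the claim for all $j$ and all $n\ge n_1$, for some $n_1$. For $n<n_1$, use $Z_{j,j+n_1}\le Z_{j,j+n}Z_{j+n,j+n_1}$. Independence and (8) give $\mathbb EZ_{j,j+n}^{-r\theta/2}\le A'\,\mathbb EZ_{j,j+n_1}^{-r\theta/2}\le A'$. ∎

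### A.3 From local moments to almost-sure frequencies

**Lemma 5 (Frequency bound).** *For all large $\ell$ and $0\le t\le\ell$, let $W_{\ell,t}\ge0$ be a function of the $\xi_w$ at depths in $[\ell-t-h,\ell]$. Suppose that $\mathbb EW_{\ell,t}\le A'\rho^t$ for some $\rho<1$, and that almost surely $M_\ell^{-\alpha}\le\sum_{t\le\ell}W_{\ell,t}+o(1)$ as $\ell\to\infty$. Then (4) holds.*

*Proof.* Since $\sum_\ell\sum_{t>\sqrt\ell}\mathbb EW_{\ell,t}<\infty$, the terms with $t>\sqrt\ell$ contribute $o(1)$ almost surely. Hence, for all large $\ell$, the event $M_\ell\le\varepsilon$ implies
$$E_\ell=\Big\{\sum_{t\le\sqrt\ell}W_{\ell,t}\ge\varepsilon^{-\alpha}/2\Big\}.$$
Markov's inequality gives $\mathbb P(E_\ell)\le2A'\varepsilon^\alpha/(1-\rho)$.

The events $E_j$ and $E_\ell$ are independent if $j<\ell-\sqrt\ell-h$. So $m^{-1}\sum_{\ell<m}(\mathbf 1_{E_\ell}-\mathbb P(E_\ell))$ has variance $O(m^{-1/2})$. By Chebyshev's inequality and Borel–Cantelli, it tends to zero almost surely along $m=k^4$. The summands are bounded and $(k+1)^4/k^4\to1$, so it tends to zero along all $m$. ∎

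## Appendix B. Non-collapse from cuts and channels

The proof of Theorem 1 bounds $M_\ell$ from below in two ways: by a flow from the anchors, and by a path sum in each channel. We multiply these bounds and apply Lemma 5.

Every $0<\alpha<\kappa+\beta$ can be written as $\alpha=r^2(\kappa+|\theta|)$, where $0<r<1$, $\theta$ is feasible in (3), and $|\theta|=\sum_C\theta_C$. Discard the channels with $\theta_C=0$. The constraints still hold for the remaining ordered family, since closing one of its ancestral sets in the original family adds only discarded channels. Throughout, $\ell$ is large.

### B.1 The contribution of the cut

Apply the integral max-flow min-cut theorem with node capacities $d_w$. It gives $\kappa$ of the routes that define $\kappa_\ell$, with repetitions allowed, such that each node $w$ lies on $n_w\le d_w$ of them. Each route has at most $h+1$ nodes, so (7) gives
$$M_\ell^2\ge c^{h+1}\prod_{w\in\text{route}}(\xi_w\wedge1).$$
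Multiplying over the routes,
$$M_\ell^{-\kappa}\le Q_\ell:=c^{-(h+1)\kappa/2}\prod_w(\xi_w\wedge1)^{-n_w/2}.\tag{10}$$
There are at most $\kappa(h+1)$ non-trivial factors, and they are independent. Each has $n_w\le\kappa$, and $\xi_w$ stochastically dominates $\chi^2_{n_w}$. Since $\mathbb E(\chi_n^2\wedge1)^{-rn/2}<\infty$, we obtain $\mathbb EQ_\ell^r\le A'$. The routes avoid the channels, so $Q_\ell$ is independent of their path sums.

### B.2 The contribution of the channels

Fix a depth $j$. For every $C\preceq C'$, including $C=C'$, and every $u\in C_j$ and $w\in C'_{j+h}$, choose a route from $u$ to $w$. These routes use a bounded number of nodes, all at depths in $[j,j+h]$. Call $j$ *bad* if one of these nodes has $\xi<\delta$, where $\delta\in(0,1)$ is chosen below.

Put $y=c(c\delta)^h$. Say that $C$ is *full* at depth $j$ if $Y_w\ge y$ for all $w\in C'_j$ and all $C'\succeq C$. By (7),
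$$\max_{u\in C_j}Y_u>c\ \text{ and }j\text{ not bad}\quad\Longrightarrow\quad C\text{ is full at depth }j+h.\tag{11}$$
Let $\ell-t_C$ be the last depth up to $\ell$ at which $C$ is full, with $t_C=\ell$ if there is none. Put $t=\max_Ct_C$, or $t=0$ if there are no channels. By the definition of fullness,
$$C\preceq C'\quad\Longrightarrow\quad t_C\ge t_{C'}.\tag{12}$$

Let $\Xi_j=\sum_C\sum_{u\in C_j}\xi_u$. For $w\in C_{j+1}$, put $S_w=\sum_{p\in C_j}g_{pw}Y_p$. By (6), $S_w\le Av_\star\Xi_j$, and therefore
$$Y_w\ge\xi_wS_w/(1+A\Xi_j).$$
Now suppose that $\ell-t_C\le j\le\ell-h$ and that $j$ is not bad. Then (11) and the definition of $t_C$ give $\max_{C_j}Y\le c$. So $S_w\le A^2c\le v_\star$, and the stronger bound $Y_w\ge\xi_wS_w$ holds.

Collect the losses in
$$H_{\ell,t}=\prod_{j=\ell-t}^{\ell-1}(1+A\Xi_j)^{\mathbf 1\{j>\ell-h\ \text{or}\ j\text{ is bad}\}}.$$
Iterating the two bounds from depth $\ell-t_C$ gives
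$$AM_\ell^2\ \ge\ \sum_{w\in C_\ell}Y_w\ \ge\ \Big(\min_{u\in C_{\ell-t_C}}Y_u\Big)\frac{Z^C_{\ell-t_C,\ell}}{H_{\ell,t}}.\tag{13}$$
If $t<\ell$, the minimum is at least $y$. If $t=\ell$, it is at least $y\wedge\min_{u\in C_0}v_\star\xi_u$, a positive random variable that does not depend on $\ell$.

For any $p,\eta>0$, we can choose $\delta$ so that, for all deterministic $t\le\ell$,
$$\mathbb EH_{\ell,t}^p\le A'e^{\eta t}.\tag{14}$$
Indeed, each moment of $\Xi_j$ is bounded uniformly in $j$, and $\mathbb P(j\text{ is bad})\to0$ uniformly as $\delta\to0$. By Cauchy–Schwarz, for small $\delta$ each factor of $H_{\ell,t}$ with $j\le\ell-h$ has moment of order $(h+1)p$ at most $e^\eta$. The other factors, fewer than $h$ in number, have bounded moments. Factors whose indices agree modulo $h+1$ are independent. Hölder's inequality over the $h+1$ residue classes gives (14).

### B.3 Proof of Theorem 1

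For deterministic $t\le\ell$, define
$$W_{\ell,t}=\sum_{(t_C)}\bigg[Q_\ell\prod_C\Big(\frac{AH_{\ell,t}}{y\,Z^C_{\ell-t_C,\ell}}\Big)^{\theta_C/2}\bigg]^{r^2}.$$
The sum is over the non-negative integer vectors that satisfy (12) and have maximum $t$. There are at most $(t+1)^{|\mathscr C|}$ of them. The variable $W_{\ell,t}$ depends only on depths in $[\ell-t-h,\ell]$.

For each such vector, the sets $\{C:t_C\ge k\}$ are ancestral. Feasibility of $\theta$ therefore gives
$$\sum_Ct_C\Lambda_C(\theta_C)=\sum_{k\ge1}\ \sum_{C:\,t_C\ge k}\Lambda_C(\theta_C)\le0.$$
The channels are disjoint, so their path sums are independent. Lemma 4, with the smallest of the constants $\zeta$, yields
$$\mathbb E\Big[Q_\ell^r\prod_C(Z^C_{\ell-t_C,\ell})^{-r\theta_C/2}\Big]\le A'e^{-\zeta t}.$$
Apply Hölder's inequality with exponents $1/r$ and $1/(1-r)$. Use (14) with $p=r^2|\theta|/(2(1-r))$ and $\eta=r\zeta/2$. This gives
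$$\mathbb EW_{\ell,t}\le A'(t+1)^{|\mathscr C|}e^{-r\zeta t/2}\le A'\rho^t$$
for some $\rho<1$. If there are no channels, only $W_{\ell,0}=Q_\ell^{r^2}$ is non-zero, and the same bound holds.

By (10) and (13), $M_\ell^{-\alpha}$ is at most $\sum_{t<\ell}W_{\ell,t}$ plus $W_{\ell,\ell}$ times a finite random constant. Since $\sum_\ell\mathbb EW_{\ell,\ell}<\infty$, the last term tends to zero almost surely. Lemma 5 proves (4).

For the final statement, choose $s$ anchors of dimension at least $d$ in each $\mathcal A_\ell$. The event $M_\ell\le\varepsilon$ forces $\xi_w\le\varepsilon^2/v_\star$ at all of them. These latter events are independent over $\ell$, and each has probability at most $\mathbb P(\chi^2_d\le\varepsilon^2/v_\star)^s$. The strong law gives the bound. Equality holds when $\mathcal A_\ell$ consists of $s$ nodes whose kernels depend only on a root parent and have $\Gamma_w=v_\star I_d$. ∎

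### B.4 Proof of Proposition 3

For a non-anchor $w\in\mathcal S\cap\mathcal A_\ell$, let $\pi_{pw}$ be the probability weights proportional to $g_{pw}$ on $\mathcal S\cap\mathcal A_{\ell-1}$. For anchors, set $\pi_{pw}=0$. By (6) and Jensen's inequality,
$$Y_w^{-\alpha/2}\le\xi_w^{-\alpha/2}\Big(v_\star^{-\alpha/2}+g^{-\alpha/2}\sum_p\pi_{pw}Y_p^{-\alpha/2}\Big).$$
Iterate from a fixed $w\in\mathcal S\cap\mathcal A_\ell$, and let $W_{\ell,t}$ collect the terms that take $t$ backward steps. Then $M_\ell^{-\alpha}\le\sum_{t\le\ell}W_{\ell,t}$. Independence along each path gives $\mathbb EW_{\ell,t}\le A'\rho^t$, with $\rho=\mathbb E(g\chi_d^2)^{-\alpha/2}<1$. Lemma 5 applies. Finally, $\rho$ equals $1$ at $\alpha=0$ and has derivative $-\frac12\log(gm_d)$ there. ∎

## Appendix C. The exact exponent

Assumption 1 is in force from now on. We first deduce the upper bound on $q$ from Theorem 1. We then construct the stationary contrasts, and use the dual of (3) to exhibit a collapse event of matching probability. Write $|G|$ for the number of vertices of $G$. Take $A$ large enough to bound all slopes, their inverses, and the $d(\mathcal A_\ell)$.

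### C.1 The upper bound

In the representation of Appendix A.1,
$$X_w=\xi_w\,\phi_w\big((X_p)_p\big).\tag{15}$$
The $\phi_w$ are continuous and non-decreasing. They are bounded by a common constant $\bar\phi$.

Put $L_w(x)=\sum_pg_{pw}x_p$. If $\phi_w(0)=0$, the root terms vanish $\nu_w$-almost everywhere, so $\phi_w(x)=2\int(1-e^{-\sum_ps_px_p})\,\nu_w(ds)$. The inequalities $z-z^{1+\iota}\le1-e^{-z}\le z$ and $L_w(x)\ge\|x\|_\infty/A$ then give
$$(1-A'\|x\|_\infty^\iota)\,L_w(x)\le\phi_w(x)\le L_w(x),\qquad0<\phi_w(x)<L_w(x)\ \text{ if }x\ne0.\tag{16}$$
For each $\eta>0$, we thus have $\phi_w\ge e^{-\eta}L_w$ whenever $L_w$ is small. Scaling larger $x$ down and using monotonicity shows that (2) holds with gains $e^{-\eta}g_{pw}$ and a small $v_\star$. For $v_\star$ small enough, the recurring anchors and the initial nodes are anchors.

We check the channel axioms for $h\ge2P$. Let $C\preceq C'$, $u\in C_j$ and $w\in C'_{j+h}$. Walk forwards from $u$ inside $C$, and backwards from $w$ inside $C'$, to the nearest depths divisible by $P$. We reach nodes $u'$ and $w'$, with $w'$ strictly deeper. In $G$ they are joined by a walk whose length is a positive multiple of $P$. By the choice of $P$, every positive multiple is possible, so $u$ reaches $w$. If $C=C'$, the walk stays in that strongly connected component.

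Paths from recurring anchors avoid the channels. For fixed $\ell$ in the periodic extension, the minimum cuts for paths of length at most $h$ have non-decreasing integer weights, bounded by $A$. Along a subsequence of $h$, these cuts converge pointwise. The limit meets every path from a recurring anchor to $\mathcal A_\ell$, and its weight is at most the limit of the weights. By periodicity, one choice of $h$ therefore gives $\kappa_\ell\ge\kappa$ for all large $\ell$.

Multiplying the gains by $e^{-\eta}$ adds $\eta\theta/2$ to $\Lambda_C(\theta)$. If $\theta$ is feasible for the slopes and $r<1$, Lemma 4 shows that $r\theta$ is feasible for the reduced gains when $\eta$ is small. Theorem 1 now gives $\limsup_mq_m(\varepsilon)\le c_\alpha\varepsilon^\alpha$ for every $0<\alpha<\kappa+\beta$.

### C.2 Existence of the frequency

Work in the periodic extension, with independent $\xi_w$ at all depths. Let $X^{[n]}_\ell$ be the vector at depth $\ell$ obtained by starting (15) at depth $\ell-n$ from $X_w=\bar\phi\xi_w$. It decreases with $n$ to a limit $X^*_\ell$. By continuity, $X^*$ solves (15). It is stationary and ergodic under the shift by $P$, and $X_\ell^*$ depends only on depths up to $\ell$. Define
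$$q(\varepsilon)=\frac1P\sum_{\ell=0}^{P-1}\mathbb P\big(\|X^*_\ell\|_\infty\le\varepsilon^2\big).$$

For $\ell\ge n$, we have $X^*_\ell\le X_\ell^{[\ell]}\le X_\ell^{[n]}$. By (15), the coordinates of $X^*_\ell$ have no atoms in $(0,\infty)$. Apply the ergodic theorem to the two outer processes and let $n\to\infty$. This shows that the collapse frequency of $(X_\ell^{[\ell]})_{\ell\ge0}$ tends to $q(\varepsilon)$ almost surely.

That process and the actual squared contrasts are Markov chains with the same transitions. Both initial laws have positive densities on $(0,\infty)^{\mathcal A_0}$. Their path laws are therefore equivalent, and $q_m(\varepsilon)\to q(\varepsilon)$ almost surely.

### C.3 Decay times from duality

**Lemma 6 (Optimal decay times).** *For every $\eta>0$ there are $u\in(0,1)$ and positive multiples $n_C$ of $P$, with $n_C\ge n_{C'}$ whenever $C\preceq C'$, such that*
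$$\prod_{C}\mathbb P\big(Z^C_{0,n_C}\le u^2\big)\ge u^{\beta+\eta}.$$

*Proof.* For positive multiples $n$ of $P$, put $\Lambda^{(n)}_C(\theta)=n^{-1}\log\mathbb E(Z^C_{0,n})^{-\theta/2}$. By (8), $n\Lambda_C^{(n)}$ is superadditive. So $\Lambda_C^{(n)}$ tends to its supremum, and is non-decreasing along $n=2^iP$. Also by (8), enlarging an interval until its endpoints are multiples of $P$ lowers the negative moment by at most a bounded factor. The limit is therefore $\Lambda_C$.

For $n=2^iP$, consider
$$\Big\{\theta\ge0:\ \sum_{C\in\mathscr D}\Lambda^{(n)}_C(\theta_C)\le1/n\ \text{ for all ancestral }\mathscr D\Big\}.$$
These sets are closed by Fatou's lemma and bounded by (9). They decrease to the feasible set of (3). Hence the maxima $\beta_n$ of $\sum_C\theta_C$ over them decrease to $\beta$. Fix $n$ with $\beta_n<\beta+\eta$.

Let $\Theta_C$ be the bounded interval of $\theta\ge0$ on which the convex function $\Lambda_C^{(n)}$ is finite. The point $0$ satisfies all the relaxed constraints strictly. The Lagrange multiplier theorem for convex programmes [11, §8.3] gives $\mu_{\mathscr D}\ge0$ such that, on $\prod_C\Theta_C$,
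$$\sum_C\theta_C-\sum_{\mathscr D}\mu_{\mathscr D}\Big(\sum_{C\in\mathscr D}\Lambda_C^{(n)}(\theta_C)-\frac1n\Big)\le\beta_n.$$
Put $T_C=\sum_{\mathscr D\ni C}\mu_{\mathscr D}$ and $J_C(T)=\sup_{\theta\in\Theta_C}\{\theta-T\Lambda_C^{(n)}(\theta)\}$. Then $\sum_CJ_C(T_C)\le\beta_n$. Moreover $T_C\ge T_{C'}$ for $C\preceq C'$, since every ancestral set that contains $C'$ contains $C$.

By (8), $\Lambda^{(n)}_C$ is bounded below on $\Theta_C$. We may thus round every $T_C$ strictly upwards to a fine rational grid, keeping both the ordering and the inequality $\sum_CJ_C(T_C)<\beta+\eta$.

Cramér's theorem [4] states that, for i.i.d. real variables $V_i$ and every real $x$,
$$\frac1k\log\mathbb P(V_1+\dots+V_k\ge kx)\longrightarrow-\sup_{\theta\ge0}\{\theta x-\log\mathbb Ee^{\theta V_1}\}.$$
Let $S\to\infty$ through values for which every $n_C=T_CS$ is a multiple of $n$. By (8), $Z^C_{0,n_C}$ is at most a product of $n_C/n$ independent copies of $Z^C_{0,n}$. Taking $V_1=-\frac12\log Z^C_{0,n}$ and $x=n/T_C$ gives
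$$\mathbb P\big(Z^C_{0,n_C}\le e^{-2S}\big)\ge e^{-SJ_C(T_C)-o(S)}.$$
Take $u=e^{-S}$ with $S$ large. ∎

### C.4 Collapsing the unanchored nodes

Let $U$ be the set of non-root nodes of the periodic extension that are not reachable from a recurring anchor. It contains the non-root parents of its members, and (16) holds on it. We show that
$$\mathbb P\big(X^*_w\le\varepsilon^2\text{ for all }w\in U\cap\mathcal A_0\big)\ge\varepsilon^{\beta+o(1)}.\tag{17}$$
If $\mathscr C$ is empty, paths in $U$ have bounded length, so $X^*=0$ on $U$ and (17) is trivial.

Otherwise, fix $\eta>0$, take $u$ and $n_C$ from Lemma 6, and put $N=\max_Cn_C$. For a large integer $k$, consider two events:

- $Z^C_{-in_C,\,-(i-1)n_C}\le u^2$ for all $C$ and $1\le i\le k$;
- $\xi_w\le k$ at all depths in $[-kN-|G|,0]$.

The first has probability at least $u^{k(\beta+\eta)}$, and the second has probability tending to one. Both are decreasing in the independent variables $\xi_w$. By Harris's inequality, their intersection has probability at least $\frac12u^{k(\beta+\eta)}$. We work on this intersection. Below, the constants in $k^{O(1)}$ may depend on $u$ and $N$, but not on $k$.

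Starting from $w\in U\cap\mathcal A_0$, repeatedly expand $X_w^*\le\xi_w\sum_pg_{pw}X^*_p$. Stop on reaching a node of a channel $C$ at depth at most $-kn_C$. Branches that end at a node without non-root parents contribute zero. A path in $U$ has at most $|G|$ nodes outside channels, so every branch ends by depth $-kN-|G|$. At a stopping node, $X^*\le\bar\phi k$. Hence $X^*_w$ is at most $\bar\phi k$ times the sum of the weights $\prod g\xi$ of the stopped paths.

Group these paths by their *itinerary*: the strongly connected components of $G$ that they visit, and the depths at which they enter them. No component is re-entered, so there are $k^{O(1)}$ itineraries. Fix one whose paths start in the channel $C$. There are at most $|G|$ edges between components, each of weight at most $Ak$. The total weight of the itinerary is therefore at most
$$k^{O(1)}\prod Z^{C'}_{j,j'},$$
with one factor for each interval $[j,j']$ spent in a channel $C'$.

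By the stopping rule, each such interval with $j<j'$ lies in $[-kn_{C'},0]$. It contains at least $(j'-j)/n_{C'}-2$ of the blocks in the first event, and at most $2N$ further steps. Also $C\preceq C'$, so $n_{C'}\le n_C$. Thus (8) gives
$$Z^{C'}_{j,j'}\le k^{O(1)}u^{2(j'-j)/n_{C'}}\le k^{O(1)}u^{2(j'-j)/n_C}.$$
The intervals have total length at least $kn_C-|G|$. Summing over itineraries gives $X_w^*\le k^{O(1)}u^{2k}$.

Choose the least $k$ for which this bound is at most $\varepsilon^2$. Then $u^k=\varepsilon^{1+o(1)}$. Since $\eta$ was arbitrary, (17) follows.

### C.5 Proof of the limit (5)

Take $\ell$ and $B$ attaining $\kappa$. After translating by a multiple of $P$, we may assume that $\ell\ge1$ and that $B$ lies at depths $1,\dots,\ell$. Let $O$ be the set of nodes at depths $0,\dots,\ell$ from which some path disjoint from $B$ reaches $\mathcal A_\ell$.

Since $B$ is a cut, $O$ contains no recurring anchor, and $O\cap\mathcal A_0\subseteq U$. The non-root parents of a node of $O$ at positive depth lie in $O\cup B$. Also $\mathcal A_\ell\subseteq O\cup B$.

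Intersect the event in (17) with the event that $\xi_w\le\varepsilon^2$ on $B$ and $\xi_w\le1$ at all other nodes of depths $1,\dots,\ell$. The latter event is independent of the former, and has probability at least $\varepsilon^\kappa/A'$ for $\varepsilon\le1$. On the intersection, $X^*\le\bar\phi\varepsilon^2$ on $B$. Induction over these finitely many depths, using (16), gives $X^*\le A'\varepsilon^2$ on $O$.

Therefore $\mathbb P(\|X^*_\ell\|_\infty\le A'\varepsilon^2)\ge\varepsilon^{\kappa+\beta+o(1)}$, and so $q(\varepsilon)\ge\varepsilon^{\kappa+\beta+o(1)}$. Together with Appendix C.1, or with $q\le1$ when $\kappa+\beta=0$, this proves (5). ∎

## Appendix D. The three regimes

This appendix completes the proof of Theorem 2. We first relate $\gamma_C$ to the growth from a single starting node, and then treat the cases in turn.

Let $\underline Z^C_{j,\ell}$ be the minimum, over $u\in C_j$, of the part of $Z^C_{j,\ell}$ coming from paths that start at $u$. Omitting $C$, we have $\underline Z\le Z$ and $\underline Z_{j,\ell}\ge\underline Z_{j,i}\underline Z_{i,\ell}$. For $\ell\ge j+h$, the second channel axiom and (8) give
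$$\underline Z_{j,\ell}\ge\omega_jZ_{j+h,\ell}\ge\frac{\omega_jZ_{j,\ell}}{Z_{j,j+h}},\qquad\omega_j=A^{-h}\prod_{i=j+1}^{j+h}\prod_{w\in C_i}(\xi_w\wedge1).$$
Kingman's subadditive theorem applies to $\log Z$ between multiples of $P$. The correction above, and the end pieces shorter than $P$, have integrable logarithms with finitely many possible laws. Hence, for each $j$,
$$n^{-1}\log Z_{j,j+n}\to\gamma_C\quad\text{and}\quad n^{-1}\log\underline Z_{j,j+n}\to\gamma_C\qquad\text{a.s. and in }L^1.\tag{18}$$

### D.1 The non-critical cases

Suppose that there is a recurring anchor. By progressivity, every depth is reached from one, so $\kappa\ge1$.

Suppose instead that some $\gamma_C>0$. By (18), $\mathbb E\log\underline Z^C_{0,n}>0$ for some multiple $n$ of $P$. This variable has finite negative moments of small order, so $\mathbb E(\underline Z^C_{0,n})^{-\theta/2}<1$ for small $\theta>0$. Supermultiplicativity gives $\Lambda_C(\theta)<0$. The vector with this single non-zero entry is feasible in (3), so $\beta>0$.

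In both situations $q(\varepsilon)<1$ for small $\varepsilon$, and therefore $\mathbb P(M_\ell\to0)=0$. This proves case 1.

In case 3, choose a multiple $n$ of $P$ with $\mathbb E\log Z^C_{0,n}<0$ for every $C$. Then choose $\theta\in(0,1)$ with $\mathbb E(Z^C_{0,n})^\theta<1$ for every $C$. By (8), $\mathbb E(Z^C_{j,j'})^\theta\le A'\rho^{j'-j}$ for some $\rho<1$. Expand $X_w\le\xi_w\sum_pg_{pw}X_p$ back to depth $0$ and group the paths by itinerary. Subadditivity of $x\mapsto x^\theta$ and independence between depths give $\mathbb EM_\ell^{2\theta}\le\ell^{O(1)}\rho^\ell$ for $\ell\ge2$. This is summable, so $M_\ell\to0$ almost surely.

### D.2 At criticality the collapse frequency is one

Assume case 2. We show that $X^*=0$ by induction over the strongly connected components of $G$, in topological order. For a component without a cycle this is immediate from (15).

For a channel $C$, the contrasts of all parents outside $C$ vanish by induction. Let $\rho_i$ be the maximum of $1/2$ and the ratios $\phi_w/L_w$ over $w\in C_i$, evaluated at $X^*_{i-1}$, with $0/0=0$. By (16), $\rho_i<1$. We have
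$$\max_{w\in C_n}X_w^*\le Z^C_{0,n}\Big(\prod_{i=1}^n\rho_i\Big)\max_{w\in C_0}X_w^*.$$
The product decays exponentially by the ergodic theorem, and $\gamma_C\le0$. The right side therefore tends to zero almost surely. Stationarity forces $X^*=0$ on $C$. Hence $q\equiv1$.

### D.3 At criticality the prior does not collapse

Fix $C$ with $\gamma_C=0$. Run (15) on $C$ from the actual initial values, setting all parent contrasts outside $C$ to zero. This is a Markov chain with positive coordinates, and it is dominated by $X$. Let $x_j$ be its largest coordinate at depth $j$. It suffices to prove $\mathbb P(x_j\to0)=0$.

*Step 1: recovery from a small contrast.* We find $\delta\in(0,1]$, $N$ and $k_0$ with the following property. For $k\ge k_0$, from any depth $j$ and any state with $x_j\ge e^{-k}$, the sequence $x$ exceeds $\delta$ during $[j,j+Nk]$ with probability at least $e^{-\iota k/2}$.

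The factorisation (9) also holds for $\underline Z$. Write
$$\log\underline Z_{j,j+n}=S_n+\widetilde S_n,\qquad S_n=\sum_{i=j+1}^{j+n}(\log R_i-\mathbb E\log R_i).$$
The two terms are independent, and $\widetilde S_n/n\to0$ almost surely by (18) and the strong law.

Sums of the $\log R_i$ over successive periods are i.i.d. and non-degenerate, with exponential moments near zero. The Cramér rate $I$ of $S_n$, measured per depth, thus satisfies $I(z)=O(z^2)$ as $z\to0$. Choose a multiple $N$ of $P$ with $NI(4/N)<\iota/2$. For large $k$, uniformly in $j$ by periodicity,
$$\mathbb P\big(\underline Z_{j,j+Nk}\ge e^{3k}\big)\ge\mathbb P(S_{Nk}\ge4k)\,\mathbb P(\widetilde S_{Nk}\ge-k)\ge e^{-\iota k/2}.$$

By (16), choose $\delta\le1$ so that $\phi_w\ge e^{-1/N}L_w$ when all parent coordinates are at most $\delta$. If $x_j\ge e^{-k}$ and $x$ stays at most $\delta$ on $[j,j+Nk]$, then
$$A\ge Ax_{j+Nk}\ge e^{-2k}\underline Z_{j,j+Nk}.$$
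For $e^k>A$ this is incompatible with $\underline Z_{j,j+Nk}\ge e^{3k}$, an event independent of the past at depth $j$. This proves the claim.

*Step 2: convergence implies summability.* Fix $m$, and let $\sigma$ be the first depth $j\ge m$ with $x_j>\delta$. For $k\ge k_0$, apply Step 1 at successive visits to $[e^{-k},\infty)$ spaced more than $Nk$ apart. The expected number of depths $j\in[m,\sigma)$ with $x_j\ge e^{-k}$ is then at most $(Nk+1)e^{\iota k/2}$. Consequently,
$$\mathbb E\sum_{m\le j<\sigma}x_j^\iota\le A'+\sum_{k>k_0}e^{-\iota(k-1)}(Nk+1)e^{\iota k/2}<\infty.$$
On $\{x_j\to0\}$ we have $\sigma=\infty$ for some $m$. Hence $\sum_jx_j^\iota<\infty$ almost surely on that event.

*Step 3: summability contradicts $\gamma_C=0$.* If $\sum_jx_j^\iota<\infty$, then (16) shows that the product over $j$ of the ratios $\min_{w\in C_j}\phi_w/L_w$ along the chain is positive. So $Z^C_{0,n}$ is at most a finite random multiple of $x_n$, and $Z^C_{0,n}\to0$.

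Changing finitely many $\xi_w$ changes all the $Z^C_{0,n}$ by bounded factors, so $\{Z^C_{0,n}\to0\}$ is a tail event. If $\mathbb P(x_j\to0)>0$, this event has probability one.

We now use [3, Lemma 3.4]: if $B_i$ are i.i.d. square matrices with $\mathbb E\log^+\|B_1\|<\infty$, and $\|B_n\cdots B_1\|\to0$ almost surely, then their top Lyapunov exponent is strictly negative. Take $B_i$ to be the matrix of path weights in $C$ over the $i$-th period. The sum of the entries of $B_n\cdots B_1$ is $Z^C_{0,nP}$, so the lemma gives $\gamma_C<0$, a contradiction. Thus $\mathbb P(M_\ell\to0)=0$, which completes the proof of Theorem 2. ∎
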